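# Small Marginals Control Large Models: Restricted Eigenvalues and Confidence Bands for Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for sparse additive models usually assumes both bounds on low-dimensional marginal densities and a restricted eigenvalue condition. We determine how much of the second assumption follows from the first. If all $k$-dimensional marginal densities lie between $b$ and $B$, then additive functions of up to $(1-o(1))k^2/\{2\log(B/b)\}$ covariates satisfy a dimension-free eigenvalue bound. This threshold is exact, including its constant. The restricted eigenvalue condition holds up to sparsity of order $k^2$, whereas known reductions stop at order $k$. As an application, we find the minimax width of honest confidence bands for one component, with no assumption on the design other than the density bounds. For sparsity $s$ below half the threshold, and polynomially many covariates, the width has the oracle order in the sparse additive model and is larger by the factor $1+s/k$ in the ATLAS model. Above that level, no honest band shrinks.

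## 1 Introduction

Let a response $Y$ depend on a covariate of interest $Z\in[0,1]$ and on further covariates $X\in[0,1]^d$ through

$$Y=f_0(Z)+\sum_{j=1}^d f_j(X_j,Z)+\varepsilon. \tag{1.1}$$

In the sparse additive model (SpAM), the $f_j$ do not depend on $Z$ and at most $s$ of them are nonzero. In the ATLAS model of Lu, Kolar and Liu (2015), they may depend on $Z$, and at most $s$ are nonzero at each value of $Z$.

Those authors construct a confidence band for $f_0$ under three conditions on the design. Their Assumption (A1) bounds the densities of the triples $(Z,X_j,X_l)$ above and below. Assumption (A3) is a restricted eigenvalue condition localized at each value of $Z$, and (A6) is a weak dependence condition. The first concerns a few covariates at a time, while the other two concern the whole design. This raises a question: *how many covariates must the density bounds cover before the other two assumptions become unnecessary?*

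Bounds on $2s$ covariates clearly identify the model. We show that the right order is $\sqrt s$. To see where the square root comes from, draw $s$ signs uniformly subject to having sum zero. The chance that $k$ given signs are all positive is about $2^{-k}e^{-k^2/(2s)}$, as in the birthday problem. The constraint therefore shows in the $k$-dimensional density once $k$ reaches $\sqrt s$. Our main theorem says that, asymptotically, no additive constraint can hide better than this one, even if it only holds approximately.

The proofs have three ingredients. First, a product of $k$ nonnegative additive functions has comparable expectations under the design and under independence. Second, we apply this comparison to high powers of the positive and negative parts of an additive function. These powers are nearly parallel when the function is nearly constant, but they form a definite angle under independence. Third, the dual form of the resulting inequality supplies the de-biasing weights for a confidence band.

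### 1.1 Related Literature

The first related area is the geometry of additive models. Exact additive relations among covariates are called concurvity (Buja et al., 1989). Stone (1985) excludes them by bounding the full joint density. In high dimensions, an eigenvalue or compatibility condition is normally assumed (Meier et al., 2009; Koltchinskii and Yuan, 2010; Wahl, 2014). Guo and Zhang (2022) verify it for transformed pairwise Gaussian designs. General reductions pass from $k$-sparse eigenvalues to restricted eigenvalues of order $k$ (Bickel et al., 2009; Rudelson and Zhou, 2013; Oliveira, 2016). We reach order $k^2$ by using the density bounds themselves, and not only the eigenvalue bounds they imply.

Several of our tools have precedents. The proof of Theorem 3.1 uses a cross-ratio, as in the contraction theorem of Birkhoff (1957) and Hopf (1963). The extremal design is a conditioned product law of the kind studied by Freedman (1977) and Diaconis and Freedman (1987). Conditioning on the largest components is familiar from work on exact $k$-wise independence (Diakonikolas et al., 2010). Arnese and Lacker (2026) go in the opposite direction to ours, from variance bounds for additive functions to approximate independence of typical marginals.

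The second area is inference for one component. After Lu et al. (2015), intervals and bands were developed by Gregory et al. (2021), Bach et al. (2020) and Guo et al. (2019). These works combine eigenvalue conditions with a sparse projection of the covariate of interest, or with a model for its conditional law. Our band needs neither. It uses minimum-norm weights as in Javanmard and Montanari (2014), and combines linear estimators over pairs of supports following Cai and Low (2004). The lower bound uses the second moment method, as in Collier et al. (2017).

### 1.2 Organization of the Paper

Section 2 defines the models and the band. Section 3 states the results and Section 4 discusses them. Section 5 proves the main theorem, and the appendices contain the remaining proofs.

### 1.3 Notation

Let $\mu$ be the uniform distribution on a cube, and let $\|\cdot\|_q$ be the $L^q(\mu)$ norm. We write $\|F\|_P^2=\mathbb E_PF^2$, and $P_T$ for the law of $X_T=(X_j)_{j\in T}$. A function $f_j$ is *centered* if $\int f_j\,dx_j=0$. In an additive function $F=a+\sum_jf_j(x_j)$, the $f_j\in L^2$ are taken to be centered, so that $\|F\|_2^2=a^2+\sum_j\|f_j\|_2^2$. The positive and negative parts of $f$ are $f^+$ and $f^-$. Constants $c,C$ never depend on $n,d,s,k$.

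## 2 Models and Confidence Band

**Definition 2.1.** For $\kappa>0$, the class $\mathcal P_k(\kappa)$ consists of the laws $P$ on a cube for which there is $b>0$ such that, with $B=e^\kappa b$,

$$b\,\mu_T\le P_T\le B\,\mu_T\qquad\text{whenever }|T|\le k. \tag{2.1}$$

Necessarily $e^{-\kappa}\le b\le1\le B\le e^\kappa$. The class is stable under conditioning. If $|H|\le k$, then for almost every $x_H$ the law of the remaining covariates given $X_H=x_H$ lies in $\mathcal P_{k-|H|}(\kappa)$, because both bounds are divided by the same number.

Let $\mathcal A_d(s)$ be the class of regression functions in (1.1) with the following properties. The functions $f_0,\dots,f_d$ have $L$-Lipschitz gradients. For each $z$, the functions $f_j(\cdot,z)$, $j\ge1$, are centered and at most $s$ of them are nonzero. Let $\mathcal K_d(s)$ be the subclass in which $f_1,\dots,f_d$ do not depend on $z$. These are the ATLAS model, in the form (4.2) of Lu et al. (2015), and SpAM. We absorb the intercept into $f_0$. Our centering of the other components agrees with theirs when the marginals are uniform.

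### 2.1 Confidence Band

We observe $n$ independent copies of $(Y,Z,X)$. Put

$$h=1/\lceil(n/\log n)^{1/5}\rceil,\qquad \gamma=k^{-1}+s^{-1},$$

and cut $[0,1]$ into intervals of length $h$. For any interval $J$, define $\langle u,v\rangle_J=(n|J|)^{-1}\sum_{i:Z_i\in J}u_iv_i$, with seminorm $\|\cdot\|_J$. Here a function is identified with its values at the sample points.

Fix an interval $I$ of the partition. Let $V_0$ be the affine functions of $z\in I$. For $j\ge1$, let $V_j$ be the functions of $(x_j,z)\in[0,1]\times I$ that are centered for each $z$ and bilinear on each square of a grid of mesh $h/s$. Write $g=g_0+\dots+g_d$ for an element of $V(I)=V_0\oplus\dots\oplus V_d$. The norm $\|g\|_2$ refers to the uniform distribution on the domain of $g$.

For an endpoint $z$ of $I$, let $w$ minimize $\|w\|_I$ subject to

$$|g_0(z)-\langle w,g\rangle_I|\le C_1\gamma\sum_{j\ge1}\|g_j\|_2\qquad\text{for all }g\in V(I). \tag{2.2}$$

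We next correct these weights on each candidate support. For ATLAS, set $J=I$ and $V'=V(I)$. For SpAM, set $J=[0,1]$, and let $V'$ consist of the functions that restrict to an element of $V(I')$ on each interval $I'$ and whose components $g_1,\dots,g_d$ do not depend on $z$. For $T\subset[d]$ with $|T|\le2s$, let $w_T$ minimize $\|w_T\|_J$ subject to

$$|g_0(z)-\langle w,g\rangle_I-\langle w_T,g\rangle_J|\le C_2\gamma\sum_{j\in[d]\setminus T}\|g_j\|_2\qquad\text{for all }g\in V'. \tag{2.3}$$

The value $g_0(z)$ is taken from within $I$, and weights are set to zero if a program is infeasible. Define

$$\widehat\alpha_T=\langle w,Y\rangle_I+\langle w_T,Y\rangle_J,\qquad \widehat f_0(z)=\min_{|S|\le s}\ \max_{|S'|\le s}\ \widehat\alpha_{S\cup S'}, \tag{2.4}$$

and interpolate linearly on $I$. The band is $\widehat f_0\pm C_3h^2$ for SpAM and $\widehat f_0\pm C_3(1+s/k)h^2$ for ATLAS.

## 3 Theoretical Properties

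### 3.1 Identifiability and Restricted Eigenvalues

We begin with exact relations, for which there is an explicit bound at every $k$.

**Theorem 3.1.** *Let $P\in\mathcal P_k(\kappa)$ with $k\ge2$. Suppose $S\ne\emptyset$, the functions $f_j\in L^2$, $j\in S$, are nonconstant, and $\sum_{j\in S}f_j(X_j)$ is constant $P$-almost surely. Then*

$$|S|\ \ge\ \frac{2\lceil k/2\rceil}{1-\exp(-\kappa/\lfloor k/2\rfloor)}\ \ge\ \frac{k^2-1}{2\kappa}+\frac k2 .$$

Our main result is the stable form of this statement.

**Theorem 3.2.** *For $\kappa>0$ and $\eta\in(0,1)$ there are $C$ and $k_0$ with the following property. Let $k\ge k_0$, let $d$ be arbitrary, and let $P\in\mathcal P_k(\kappa)$. If*

$$|S|\le(1-\eta)\frac{k^2}{2\kappa},$$

*then every additive function $F=a+\sum_{j=1}^df_j$ satisfies*

$$\|F\|_2\le C\|F\|_P+\frac Ck\sum_{j\notin S}\|f_j\|_1. \tag{3.1}$$

When $F$ depends only on $X_S$, this is a lower eigenvalue bound. Taking $S=\emptyset$ gives the restricted eigenvalue condition.

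**Corollary 3.3.** *There is $c=c(\kappa)>0$ such that, if $P\in\mathcal P_k(\kappa)$, $\xi\ge0$ and $(1+\xi)^2(s+1)\le ck^2$, then $\|F\|_P\ge c\|F\|_2$ whenever*

$$\sum_{j\notin S}\|f_j\|_2\le\xi\Big(|a|+\sum_{j\in S}\|f_j\|_2\Big)\quad\text{for some }|S|\le s.$$

Indeed, on this cone $\sum_j\|f_j\|_1\le(1+\xi)\sqrt{s+1}\,\|F\|_2$, so the last term of (3.1) is absorbed. A small $c$ also forces $k\ge k_0$.

If the densities of $(Z,X_T)$, $|T|\le k$, lie in $[b,B]$, then the law of $X$ reweighted by any nonnegative kernel in $Z$ belongs to $\mathcal P_k(\kappa)$. Corollary 3.3 therefore gives the localized condition (A3), read as a statement about centered functions, for every sieve at once.

The threshold cannot be improved, even for smooth components and smooth positive densities.

**Theorem 3.4.** *For $\kappa,\eta>0$ there are $k_0$ and a smooth, centered, nonconstant $g$ with the following property. If $k\ge k_0$, $s\ge(1+\eta)k^2/(2\kappa)$ and $0<\epsilon\le1$, then some $P_\epsilon\in\mathcal P_k(\kappa)$ on $[0,1]^s$, with a smooth positive density, satisfies*

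$$\Big\|\sum_{j=1}^sg(x_j)\Big\|_{P_\epsilon}^2\le2\epsilon^2 .$$

**Remark 3.5 (Both density bounds are needed).** With only one bound, concurvity can occur at $s=2k$.

For the upper bound alone, condition $\mu$ on $\sum_j\operatorname{sign}(2x_j-1)=0$. The $k$-dimensional densities are at most $2^k\binom{k}{\lfloor k/2\rfloor}/\binom{2k}{k}\le2$. The $k$-sparse eigenvalues lie in $[1/2,2]$, so no argument using only those eigenvalues can go beyond order $k$.

For the lower bound alone, let $g=\mathbb 1_{[0,\delta]}-\mathbb 1_{[1-\delta,1]}$, and partition the cube according to the values of the $g(x_j)$. Put mass $1-\epsilon$ uniformly on the cell where all of them vanish. Share mass $\epsilon$ equally among the cells where their sum vanishes. Every pattern on $k$ coordinates extends to such a cell, so for small $\delta$ the $k$-dimensional densities are at least $1-\epsilon$.

**Remark 3.6 (There is no restricted isometry).** Let $P$ be the equal mixture of $\mu$ and the uniform law on $[1/k,1]^s$, with $k\ge2$. Its $k$-dimensional densities lie in $[1/2,5/2]$. For $F=\sum_j(\mathbb 1\{x_j\le1/k\}-1/k)$ we have $\|F\|_P^2/\|F\|_2^2\ge s/(2k)$. Thus only the lower eigenvalue bound extends to order $k^2$.

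**Remark 3.7 (A global eigenvalue bound does not help).** Proposition 3.1 in the arXiv version of Lu et al. (2015) derives the localized condition from trivariate density bounds and the global condition of Koltchinskii and Yuan (2010). This implication needs a further hypothesis. Appendix B.3 gives designs with fixed $s$, trivariate densities in $[1/2,3/2]$ and global eigenvalues near one, whose local eigenvalue is arbitrarily small.

### 3.2 Theoretical Results for the Confidence Band

We use the following assumptions.

**(B1)** (Design) The law of $(Z,X)$ is unknown. For some $b>0$, the density of $(Z,X_T)$ lies in $[b,e^\kappa b]$ whenever $|T|\le k$.

**(B2)** (Noise) The error $\varepsilon$ is $N(0,1)$ and independent of $(Z,X)$.

**(B3)** (Dimensions) $n\le d\le n^\beta$ for a fixed $\beta$, and $1\le s\le n^{1/11}$.

The density bound in (A1) is the case $k=2$ of (B1). Fix $\alpha\in(0,1/2)$. A band is *honest* over a class $\mathcal F$ if it covers $f_0$ on $[0,1]$ with probability at least $1-\alpha$, for every $f\in\mathcal F$ and every design satisfying (B1). Let $W(\mathcal F)$ be the infimum, over honest bands, of the worst-case expected maximal width.

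**Theorem 3.8.** *Fix $\kappa,L,\beta,\alpha$ and $\eta\in(0,1)$. Under (B1)–(B3), the following hold for $k\ge k_0(\kappa,\eta)$ and all sufficiently large $n$.*

*(i) If $s\le(1-\eta)k^2/(4\kappa)$, then*

$$W(\mathcal K_d(s))\asymp\Big(\frac{\log n}{n}\Big)^{2/5},\qquad W(\mathcal A_d(s))\asymp\Big(1+\frac sk\Big)\Big(\frac{\log n}{n}\Big)^{2/5}.$$

*The bands of Section 2.1, with suitable $C_1,C_2,C_3$, attain these rates with coverage at least $1-2/n$.*

*(ii) If $s\ge(1+\eta)k^2/(4\kappa)$, then $W(\mathcal A_d(s))\ge W(\mathcal K_d(s))\ge c>0$.*

The threshold is half that of Theorem 3.2 because the difference of two regression functions has $2s$ components. SpAM passes directly from the oracle rate to inconsistency. ATLAS has an intermediate regime, $k\ll s\lesssim k^2$, in which honest bands shrink but are wider than the oracle band by an unbounded factor. The lower bounds hold even when the design is known.

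## 4 Discussion

The proofs of Theorems 3.1 and 3.2 use only that $\mu$ is a product probability measure. They therefore also apply to discrete or unbounded covariates, with $\mu$ the product of the marginals, and in particular to linear models.

The results have some limitations. The constants in Theorem 3.2 come from a compactness argument and are not explicit. Assumption (B1) involves larger marginals than (A1), so it is not comparable with the combination of (A1), (A3) and (A6). The band is conservative, and (2.4) searches over all supports. We have not optimized the exponent $1/11$. The corresponding threshold for general pairwise interactions remains open.

## 5 Proof of the Eigenvalue Bound

We state three lemmas and then prove Theorem 3.2. Call a function *positive additive* if it is a nonnegative constant plus a sum of nonnegative univariate functions.

**Lemma 5.1.** *If $P\in\mathcal P_k(\kappa)$ and $G_1,\dots,G_r$ are positive additive, with $r\le k$, then*

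$$b\,\mathbb E_\mu\prod_iG_i\le\mathbb E_P\prod_iG_i\le B\,\mathbb E_\mu\prod_iG_i .$$

*Proof.* Expand the product. Every term is nonnegative and depends on at most $k$ coordinates, so (2.1) applies to it. ∎

In the next two lemmas, the $f_j$ are centered and $\sigma^2=\sum_j\|f_j\|_2^2$. Their proofs are in Appendix A.

**Lemma 5.2.** *There are $K\ge1$ and $c_0>0$, depending only on $\kappa$, such that if $k\ge2$, $P\in\mathcal P_k(\kappa)$ and $\rho\ge\sigma+k^{-1}\sum_j\|f_j\|_1$, then*

$$P\Big(\Big|\sum_jf_j\Big|\le K\rho,\ \max_j|f_j|\le K\rho\Big)\ge c_0 .$$

**Lemma 5.3.** *Let $\theta>0$ satisfy $2\kappa\theta^2<1$. There are $c_1,\delta>0$ and $k_1$, depending only on $\kappa$ and $\theta$, such that if $k\ge k_1$, $P\in\mathcal P_k(\kappa)$,*

$$\max_j\|f_j\|_2\le\delta\sigma\qquad\text{and}\qquad\sum_j\|f_j\|_1\le\theta k\sigma,$$

*then $\operatorname{Var}_P(\sum_jf_j)\ge c_1\sigma^2$.*

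*Proof of Theorem 3.2.* Put

$$E=\|F\|_P+k^{-1}\sum_{j\notin S}\|f_j\|_1,\qquad \ell=\lfloor\sqrt k\rfloor,\qquad \theta_0^2=\frac{1-\eta}{2\kappa}.$$

If $d\le\ell$, the claim follows from (2.1). Otherwise let $H$ index the $\ell$ largest values of $\|f_j\|_2$. Write $F_H=a+\sum_{j\in H}f_j$ and $\sigma^2=\sum_{j\notin H}\|f_j\|_2^2$. Given $X_H$, the other covariates have a law in $\mathcal P_{k-\ell}(\kappa)$. By the Cauchy–Schwarz inequality,

$$\sum_{j\notin H}\|f_j\|_1\le k(\theta_0\sigma+E). \tag{5.1}$$

Apply Lemma 5.2 conditionally on $X_H$, with $\rho=C(\sigma+E)$. This gives

$$\|F\|_P^2\ge c_0\,\mathbb E_P(|F_H|-K\rho)_+^2\ge c_0b\,\mathbb E_\mu(|F_H|-K\rho)_+^2 .$$

Hence $\|F_H\|_2\le K\rho+(c_0b)^{-1/2}\|F\|_P$, and so

$$\|F\|_2\le C'(\sigma+E). \tag{5.2}$$

It remains to show that $\sigma\le CE$. Fix $\theta\in(\theta_0,(2\kappa)^{-1/2})$ and let $\epsilon=\min\{1,(\theta-\theta_0)/2\}$. If $E\ge\epsilon\sigma$, we are done. Otherwise (5.2) and (5.1) give, for large $k$,

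$$\max_{j\notin H}\|f_j\|_2\le\frac{\|F\|_2}{\sqrt\ell}\le\frac{2C'\sigma}{\sqrt\ell}\le\delta\sigma,\qquad \sum_{j\notin H}\|f_j\|_1\le(\theta_0+\epsilon)k\sigma\le\theta(k-\ell)\sigma .$$

Lemma 5.3, applied conditionally on $X_H$, now yields $E^2\ge\mathbb E_P\operatorname{Var}_P(F\mid X_H)\ge c_1\sigma^2$. ∎

## A Auxiliary Lemmas for the Eigenvalue Bound

Throughout this appendix, $\overline W=W-\mathbb E_\mu W$.

### A.1 Proof of Lemma 5.2

By scaling, take $\rho=1$. Let $U=\sum_j\min(f_j^+,1)$ and $V=\sum_j\min(f_j^-,1)$, and let $W$ be any of $U$, $V$, $U+V$. The summands of $W$ lie between $0$ and $\min(|f_j|,1)$. Thus $\mathbb E_\mu W\le k$, and $G=1+\overline W/k$ is positive additive.

For an integer $q\le k$, independence and the inequality $e^x\le1+x+x^2$ for $x\le1$ give

$$\mathbb E_\mu G^q\le\mathbb E_\mu e^{q\overline W/k}\le e^{\sigma^2}\le e .$$

By Lemma 5.1 and Markov's inequality applied to $G^k$,

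$$P(\overline W>t)\le\frac{eB}{1+t}\qquad(t>0). \tag{A.1}$$

Now take $W=U+V$ and $r=\lfloor k/2\rfloor\ge k/3$. Lemma 5.1 and Jensen's inequality give $\mathbb E_PG^r\ge b$, while $\mathbb E_PG^{2r}\le eB$. By the Paley–Zygmund inequality,

$$P(G^r\ge b/2)\ge\frac{b^2}{4eB}\ge\frac{e^{-2\kappa-1}}{4}=:2c_0 .$$

Since $G^r\le e^{r\overline W/k}$, on this event $\overline U+\overline V\ge-3(\kappa+1)$.

Write $\sum_jf_j=\overline U-\overline V+\overline R$, where $R=\sum_jf_j-U+V$. Since $|R|\le\sum_jf_j^2$, we have $\mathbb E_P|\overline R|\le B+1$. Also $P(\max_j|f_j|>t)\le B/t^2$. Together with (A.1), these bounds let us choose $t=t(\kappa)$ so that

$$\max\{\overline U,\ \overline V,\ |\overline R|,\ \max_j|f_j|\}\le t$$

outside an event of probability $c_0$. With probability at least $c_0$, this bound and the lower bound on $\overline U+\overline V$ both hold. Then $|\overline U-\overline V|\le2t+3(\kappa+1)$, and we may take $K=3t+3(\kappa+1)$. ∎

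### A.2 Proof of Lemma 5.3

Normalize $\sigma=1$. If the lemma fails, there is a sequence of examples and constants $a$ along which

$$k\to\infty,\qquad\max_j\|f_j\|_2\to0,\qquad\mathbb E_P\Big(a+\sum_jf_j\Big)^2\to0,$$

while $\sum_j\|f_j\|_1\le\theta k$. All limits below are along this sequence.

*Step 1: large values are negligible.* Let $\rho=1+2\theta$ and $M=2K\rho+2$. By Lemma 5.2, eventually $|a|\le K\rho+1$. The events

$$A_j=\Big\{|f_j|>M,\ \Big|\sum_{l\ne j}f_l\Big|\le K\rho,\ \max_{l\ne j}|f_l|\le K\rho\Big\}$$

are disjoint. On $A_j$ we have $|a+\sum_lf_l|\ge|f_j|-(M-1)\ge|f_j|/M$. Applying Lemma 5.2 conditionally on $X_j$ gives

$$\mathbb E_P\Big(a+\sum_jf_j\Big)^2\ge\frac{c_0b}{M^2}\,\tau,\qquad \tau:=\sum_j\int f_j^2\,\mathbb 1\{|f_j|>M\}.$$

Hence $\tau\to0$. Put $g_j=f_j\mathbb 1\{|f_j|\le M\}$. Then $P(g_j\ne f_j\text{ for some }j)\le B\tau/M^2$. Moreover $\sum_j|\int g_j|\le\tau/M$ and $\sum_j\operatorname{Var}_\mu g_j\to1$.

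Let $U=\sum_jg_j^+$ and $V=\sum_jg_j^-$. With the bounded constants $a'=a+\sum_j\int g_j$, we obtain

$$a'+\overline U-\overline V\to0\quad\text{in }P\text{-probability}. \tag{A.2}$$

*Step 2: two test functions.* Choose $\lambda$ with $\sqrt{2\kappa}<\lambda<1/\theta$. Put $m=\theta k/2$ and $r=\lfloor\lambda m\rfloor$. Centering gives $\int f_j^\pm=\|f_j\|_1/2$, so $\mathbb E_\mu U$ and $\mathbb E_\mu V$ are at most $m$. Therefore

$$G=1+\overline U/m,\qquad G'=1+\overline V/m$$

are positive additive. Set $Q=G^r$ and $Q'=(G')^r$.

For each fixed $x>0$, the expectations $\mathbb E_\mu e^{x\overline U}$ and $\mathbb E_\mu e^{x\overline V}$ are bounded. This follows from independence, $|g_j|\le M$ and $\sum_j\|g_j\|_2^2\le1$. Since $G^k\le e^{2\overline U/\theta}$, Lemma 5.1 shows that $G^k$ has bounded expectation under both $P$ and $\mu$. The same holds for $(G')^k$.

Two consequences follow under either measure. The variables $\overline U,\overline V$ are bounded above in probability. The variables $Q,Q'$ are bounded in $L^p$ for $p=2/(\lambda\theta)>2$, since $rp\le k$.

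For each fixed $t$, we have $(1+x/m)^r-e^{\lambda x}\to0$ uniformly on $[-m,t]$. Thus, under either measure,

$$Q-e^{\lambda\overline U}\to0,\qquad Q'-e^{\lambda\overline V}\to0\qquad\text{in probability}. \tag{A.3}$$

*Step 3: the angle under $P$.* Write $\cos_P(Q,Q')=\mathbb E_P[QQ']/(\|Q\|_P\|Q'\|_P)$, and define $\cos_\mu$ in the same way. By (A.2) and (A.3), $Q'-e^{\lambda a'}Q\to0$ in $P$-probability. The $L^p$ bound upgrades this to convergence in $L^2(P)$.

As $2r\le k$, Lemma 5.1 and Jensen's inequality give $\|Q'\|_P^2\ge b$. Hence $\cos_P(Q,Q')\to1$. Applying Lemma 5.1 to each of the three expectations in the cosine also gives

$$\cos_P(Q,Q')\le e^\kappa\cos_\mu(Q,Q'). \tag{A.4}$$

*Step 4: the angle under $\mu$.* The convergence in (A.3) holds in $L^2(\mu)$, and both exponentials have norm at least one. By independence,

$$\cos_\mu(Q,Q')=\prod_j\cos_\mu(y_j,y_j')+o(1),\qquad y_j=e^{\lambda g_j^+},\quad y_j'=e^{\lambda g_j^-}.$$

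Uniformly in $j$, we have $\|y_j-1\|_2+\|y_j'-1\|_2\le C\|g_j\|_2\to0$. So the projection coefficient $t_j=\mathbb E_\mu[y_jy_j']/\|y_j'\|_2^2$ tends to one uniformly.

Now $y_j-t_jy_j'=\psi_j(g_j)$, where $\psi_j(x)=e^{\lambda x^+}-t_je^{\lambda x^-}$ is continuous and has slope at least $\lambda\min(1,t_j)$. Writing a variance as half the mean squared difference of two independent copies, we get

$$1-\cos_\mu^2(y_j,y_j')=\frac{\|\psi_j(g_j)\|_2^2}{\|y_j\|_2^2}\ge(1-o(1))\,\lambda^2\operatorname{Var}_\mu g_j .$$

Therefore $\limsup\cos_\mu(Q,Q')\le e^{-\lambda^2/2}<e^{-\kappa}$. This contradicts (A.4) and $\cos_P(Q,Q')\to1$. ∎

## B Identifiability and Sharpness

### B.1 Proof of Theorem 3.1

Put $t=\lceil k/2\rceil$ and $r=\lfloor k/2\rfloor$. We have $|S|>k$, since otherwise $P_S$ is equivalent to $\mu_S$. Each $f_j$ is essentially bounded: condition the relation on $X_j$ and use $|\mathbb E_P[f_l\mid X_j]|\le e^\kappa\|f_l\|_1$ for $l\ne j$.

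Shift each $f_j$ to have essential infimum $0$ and essential supremum $R_j>0$, and write the relation as $\sum_jf_j=A$. Let $R=\sum_jR_j$. Let $T$ index the $t$ largest $R_j$, and let $R_T$ be their sum, so that $R_T\ge tR/|S|$. Consider the positive additive functions

$$G=\sum_{j\in S\setminus T}f_j,\qquad G'=\sum_{j\in S\setminus T}(R_j-f_j).$$

Given $X_T=x_T$, put $y=\sum_{j\in T}f_j(x_j)$. Then $G=A-y$ and $G'=R-R_T-A+y$ are constant. The conditional law lies in $\mathcal P_r(\kappa)$, so Lemma 5.1 shows that, for almost every $x_T$,

$$e^{-\kappa}\le\Big(\frac{A-y}{R-R_T-A+y}\Big)^r\,\frac{\mathbb E_\mu(G')^r}{\mathbb E_\mu G^r}\le e^\kappa .$$

Let $y$ approach its essential extremes $0$ and $R_T$. The numbers $u=A-R_T$ and $v=R-R_T-A$ must be positive, and

$$(1+R_T/u)(1+R_T/v)\le e^{2\kappa/r}.$$

Since $u+v=R-2R_T$, convexity of $u\mapsto\log(1+R_T/u)$ bounds the left side below by $(1-2R_T/R)^{-2}$. Hence $2t/|S|\le1-e^{-\kappa/r}$. The second inequality of the theorem follows from $(1-e^{-x})^{-1}\ge x^{-1}+1/2$. ∎

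### B.2 Proof of Theorem 3.4

Take $g(x)=\tanh\{\Lambda(2x-1)\}$, with $\Lambda$ so large that $v=\int g^2>1/(1+\eta)$. Let $q_s$ be the density of $\sum_{j\le s}g(X_j)$ under $\mu$. The summands are independent and identically distributed, with mean zero, variance $v$ and a bounded density. The local limit theorem for densities (Petrov, 1975, Chapter VII) therefore gives

$$\sup_y\big|\sqrt{2\pi sv}\,q_s(y)-e^{-y^2/(2sv)}\big|\to0\qquad(s\to\infty).$$

Let $\varphi_\epsilon$ be the $N(0,\epsilon^2)$ density. The same limit holds for $q_s*\varphi_\epsilon$, uniformly in $\epsilon\le1$, because $e^{-y^2/(2sv)}$ has Lipschitz constant $O(s^{-1/2})$. Define $P_\epsilon$ by the density

$$p_\epsilon(x)=\frac{\varphi_\epsilon\big(\sum_jg(x_j)\big)}{(q_s*\varphi_\epsilon)(0)}.$$

For $|T|=t\le k$ and $y=\sum_{j\in T}g(x_j)$, its marginal density is

$$\frac{(q_{s-t}*\varphi_\epsilon)(-y)}{(q_s*\varphi_\epsilon)(0)}=\exp\Big(-\frac{y^2}{2(s-t)v}\Big)+o(1), \tag{B.1}$$

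uniformly as $k/s\to0$. Since $|y|\le k$, this lies between $e^{-\kappa/((1+\eta)v)}-o(1)$ and $1+o(1)$. Thus $P_\epsilon\in\mathcal P_k(\kappa)$ for large $k$.

Under $P_\epsilon$, the sum $\sum_jg(X_j)$ has density $\varphi_\epsilon q_s/(q_s*\varphi_\epsilon)(0)$. For large $s$ this is at most $2\varphi_\epsilon$, which proves the second moment bound. ∎

### B.3 The example in Remark 3.7

Repeat the construction with $g(x)=2x-1$. By (B.1), we can fix $s$ so that the bivariate marginals of $p_\epsilon$ lie in $[1/2,3/2]$ for all $\epsilon\le1$. Choose a smooth $\omega$ with $-\delta\le\omega\le1$, $\int\omega=0$ and $\omega=1$ near $z=1/2$. For $\delta$ small enough,

$$p(z,x)=1+\omega(z)\{p_\epsilon(x)-1\}$$

is a smooth positive density, and its $(Z,X_j,X_l)$ marginals lie in $[1/2,3/2]$.

Both $Z$ and $X$ are uniform. The maximal correlation between $Z$ and $X_j$ is at most $\|\omega\|_2\le\sqrt{2\delta}$. So all global eigenvalues for centered additive functions tend to one as $\delta\to0$. Near $z=1/2$, however, the conditional law of $X$ is $P_\epsilon$. The local eigenvalue along $\sum_jg(x_j)$ is then at most $6\epsilon^2/s$.

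## C Proof of Theorem 3.8

### C.1 Upper bounds

Assume the condition in (i). Then $\gamma\sqrt s\le C$ and $\gamma s=1+s/k$. Recall that $\log n/n\asymp h^5$.

*Step 1: an empirical form of (3.1).* Fix $I$, $g\in V(I)$ and $T\subset[d]$ with $|T|\le2s$. Apply Theorem 3.2 conditionally on $Z=z$, and use Minkowski's inequality in $z$. Since the density of $Z$ is at least $b$,

$$\|g\|_2\le C(\mathbb E\|g\|_I^2)^{1/2}+\frac Ck\sum_{j\in[d]\setminus T}\|g_j\|_2. \tag{C.1}$$

Let $\psi_j$ be the vector of an orthonormal basis of $V_j$. Tensor Legendre polynomials show that $|\psi_j|^2\le m:=16s^2/h$ pointwise. Consider the Gram blocks

$$\widehat\Sigma_{jl}=(nh)^{-1}\sum_i\mathbb 1\{Z_i\in I\}\,\psi_j\psi_l^{\mathsf T}.$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) applies to independent centered $d_1\times d_2$ matrices $A_i$ with $\|A_i\|\le R$ and $\max\{\|\sum_i\mathbb EA_iA_i^{\mathsf T}\|,\|\sum_i\mathbb EA_i^{\mathsf T}A_i\|\}\le v$. It states that

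$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

Here we may take $R=2m/(nh)$ and $v=Bm/(nh)$. With probability at least $1-1/n$, simultaneously over $j,l,I$,

$$\|\widehat\Sigma_{jl}-\mathbb E\widehat\Sigma_{jl}\|\le Csh^{3/2}=o(s^{-2}),$$

where the last step uses (B3). On this event $\|1\|_I\le C$, and

$$(\mathbb E\|g\|_I^2)^{1/2}\le\|g\|_I+o(s^{-1})\sum_{j\ge0}\|g_j\|_2 .$$

The terms with $j\in T\cup\{0\}$ sum to at most $\sqrt{2s+1}\,\|g\|_2$, so they can be absorbed in (C.1). We obtain

$$\|g\|_2\le C\|g\|_I+C\gamma\sum_{j\in[d]\setminus T}\|g_j\|_2. \tag{C.2}$$

Taking the root mean square over the intervals shows that (C.2) also holds on the SpAM space $V'$, with $[0,1]$ in place of $I$.

*Step 2: the weights.* We use the following duality. If a linear functional satisfies $|\ell(g)|\le M\|g\|_J+p(g)$ for a seminorm $p$, then some $u\in\mathbb R^n$ has $\|u\|_J\le M$ and $|\ell(g)-\langle u,g\rangle_J|\le p(g)$ for all $g$. To see this, extend $\ell$ by the Hahn–Banach theorem from the graph of the evaluation map to all pairs $(y,g)$, keeping it dominated by $M\|y\|_J+p(g)$.

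Since $|g_0(z)|\le2\|g\|_2$, inequality (C.2) with $T=\emptyset$ shows that (2.2) is feasible, with $\|w\|_I\le C$. For $g\in V'$, (2.2) and (C.2) then give

$$|g_0(z)-\langle w,g\rangle_I|\le C_1\gamma\Big(\sqrt{2s}\,\|g\|_2+\sum_{j\in[d]\setminus T}\|g_j\|_2\Big)\le C\gamma\sqrt s\,\|g\|_J+C\gamma\sum_{j\in[d]\setminus T}\|g_j\|_2 .$$

Hence (2.3) is feasible, with $\|w_T\|_J\le C\gamma\sqrt s\le C$.

*Step 3: approximation.* Let $f\in\mathcal A_d(s)$ and $A_j=\{z\in I:f_j(\cdot,z)\not\equiv0\}$. Local sparsity gives $\sum_j|A_j|\le sh$. Relabel the covariates so that $|A_j|$ is nonincreasing. Then $|A_j|\le sh/j$, which is less than $h$ for $j>s$.

For such $j$, almost every point of $I\setminus A_j$ is an accumulation point of that set. At these points both $f_j$ and $\partial_zf_j$ vanish. Every point of $I$ is within distance $|A_j|$ of one of them, so $|f_j|\le L|A_j|^2/2$ on $[0,1]\times I$. Summing over $j$,

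$$\sum_{j>t}\sup_{[0,1]\times I}|f_j|\le\frac{Ls^2h^2}{2t}\qquad(t\ge s). \tag{C.3}$$

Let $g_0$ be the affine interpolant of $f_0$ at the endpoints of $I$. For $1\le j\le s^2$, let $g_j$ be the $L^2$ projection of $f_j$ onto the piecewise bilinear functions. It is centered and has uniform error at most $C(h/s)^2$. Set the other $g_j$ to zero. With $S^*=[s]$, (C.3) at $t=s^2$ and $t=s$ gives

$$\|f-g\|_\infty\le Ch^2,\qquad\sum_{j\in[d]\setminus S^*}\|g_j\|_2\le Csh^2 .$$

For SpAM, let $S^*$ be the support and approximate only its components. This gives $g\in V'$ with $\|f-g\|_\infty\le Ch^2$ on the whole cube, and the second sum is zero.

*Step 4: the estimator.* For $T\supset S^*$ with $|T|\le2s$, Steps 2 and 3 bound the conditional bias of $\widehat\alpha_T$ by $C(1+\gamma s)h^2$ for ATLAS and by $Ch^2$ for SpAM.

Given the design, the noise terms are Gaussian, and there are at most $(d+1)^{2s}$ sets $T$. With probability at least $1-1/n$, simultaneously over all endpoints and all $T$,

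$$|\langle w,\varepsilon\rangle_I|\le C\sqrt{\frac{\log n}{nh}}\le Ch^2,\qquad|\langle w_T,\varepsilon\rangle_J|\le C\gamma s\sqrt{\frac{\log n}{n|J|}}.$$

The second bound is at most $C\gamma sh^2$ for ATLAS. For SpAM it is at most $C\sqrt s\,h^{5/2}\le Ch^2$.

Thus $|\widehat\alpha_T-f_0(z)|\le\Delta$ for all such $T$, where $\Delta=C(1+s/k)h^2$ for ATLAS and $\Delta=Ch^2$ for SpAM. By (2.4),

$$f_0(z)-\Delta\le\min_S\widehat\alpha_{S\cup S^*}\le\widehat f_0(z)\le\max_{S'}\widehat\alpha_{S^*\cup S'}\le f_0(z)+\Delta .$$

Linear interpolation adds at most $Lh^2$. This proves the upper bounds in (i).

### C.2 Lower bounds in (i)

Fix a design $P$ and a prior on regression functions, all satisfying $\|f_0\|_\infty\ge\Delta$. Let $\chi^2$ be the chi-squared divergence of the resulting mixture from the law of the data under $f=0$. For independent draws $f,f'$ from the prior,

$$1+\chi^2=\mathbb E_{f,f'}\big(\mathbb E_Pe^{ff'}\big)^n\le\mathbb E_{f,f'}\exp\big\{n\mathbb E_P[ff']+n\mathbb E_P[(ff')^2]\big\}, \tag{C.4}$$

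provided $|ff'|\le1$.

Suppose $\chi^2\to0$. Under the mixture, an honest band contains a point of absolute value at least $\Delta$ with probability at least $1-\alpha$. Under $f=0$, it therefore contains both such a point and the zero function with probability at least $1-2\alpha-o(1)$. Hence $W\ge(1-2\alpha-o(1))\Delta$.

For the oracle rate, take the uniform design. Let $f=f_0$ be a smooth bump of height $ch^2$ in a uniformly chosen interval $I$. For small $c$, (C.4) gives $\chi^2\le hn^{1/10}\to0$.

It remains to prove the ATLAS bound when $s\ge k$. Choose a smooth $\omega$ with $|\omega|\le1$, $\int\omega=0$ and $\omega=1$ on $[0,1/3]$. Let $Z$ be uniform. Given $Z=z$, let the $X_j$ be independent with density

$$1+2\nu\,\omega(z)\cos(\pi x),\qquad \nu=\frac{\min(\kappa,1)}{8k}.$$

This design satisfies (B1), and $\mathbb E[\cos(\pi X_j)\mid Z]=\nu$ when $Z\le1/3$.

Let $\Phi\ge0$ be a fixed smooth function supported in $[0,1/3]$, with maximum one. Let $\phi_\ell(z)=\phi(z/h-\ell)$, $0\le\ell\le1/h$, be a smooth nonnegative partition of unity, with $\phi$ supported in $[-1,1]$. Put $t=\lfloor s/2\rfloor$.

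There are $N=t(1+1/h)$ pairs $(\ell,i)$ with $i\in[t]$. Assign to them disjoint pools of $D=\lfloor d/N\rfloor$ covariates, and draw $j(\ell,i)$ independently and uniformly from each pool. Define

$$f(z,x)=a\,\Phi(z)\sum_{\ell,i}\phi_\ell(z)\big\{\cos(\pi x_{j(\ell,i)})-\nu\big\},\qquad a=ch^2 .$$

At most $2t\le s$ components are active at each $z$, and $f_0=-at\nu\Phi$. For small $c$ and large $n$, we have $f\in\mathcal A_d(s)$ and $\Delta=at\nu\asymp(s/k)h^2$.

Let $M\sim\operatorname{Bin}(N,1/D)$ count the pools in which two independent draws agree. Conditional independence and conditional centering give $\mathbb E_P[ff']\le2a^2hM$. Also $|f|\le as$, and $n(as)^4\to0$ by (B3). Choose $c$ so that $2na^2h\le(\log n)/10$. Then (C.4) gives

$$1+\chi^2\le(1+o(1))\exp(Nn^{1/10}/D)\to1,$$

because $N/D\le Cs^2/(h^2n)\le Cn^{-2/5}$. This completes (i).

### C.3 Proof of (ii)

For large $k$, we have $2s+1\ge(1+\eta/2)(k+1)^2/(2\kappa)$. By Theorem 3.4, we may give $(Z,X_1,\dots,X_{2s})$ a law $P_\epsilon\in\mathcal P_{k+1}(\kappa)$. Take the remaining covariates to be independent and uniform, so that (B1) holds. With $\zeta=L/\|g''\|_\infty$, the functions

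$$f=\zeta g(z)+\zeta\sum_{j\le s}g(x_j),\qquad f'=-\zeta\sum_{s<j\le2s}g(x_j)$$

belong to $\mathcal K_d(s)$. The Kullback–Leibler divergence between their data distributions is at most $n\zeta^2\epsilon^2$. Their components of interest are $\zeta g$ and $0$. Letting $\epsilon\to0$ in the argument of Appendix C.2 gives $W(\mathcal K_d(s))\ge(1-2\alpha)\zeta\|g\|_\infty$. ∎
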